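# Quadratic memory capacity in a tuned network of phase oscillators with slow Hebbian plasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, the largest storage capacity of the Kuramoto model with Hebbian plasticity introduced by Seliger, Young and Tsimring. Its couplings decay unless the oscillators renew them, and its synchronized cluster states hold $O(N\log N)$ bits. We prove that for specially tuned natural frequencies and sufficiently slow plasticity, the undriven network can keep any one of $2^{cN^2}$ sign patterns in its coupling matrix forever. The frequencies do not depend on the pattern. Each pattern survives small errors in the initial state and small bounded forcing, with tolerances that depend on $N$. At the cost of a factor $\log^2N$ in the number of bits, the plasticity rate, the stored couplings and the admissible forcing need only be polynomially small. With couplings of that size, a polynomial separation of time scales is also necessary to store so many bits.

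## I. Introduction

Memories outlive the synaptic changes that record them. One proposed explanation is synaptic reentry reinforcement: the synapses shape the activity of the network, and that activity rebuilds the synapses [2,3]. It is much less clear how much information such a loop can sustain. Hebbian feedback makes patterns compete, and the strongest tends to erase the others [4]. Wei and Koulakov [5] showed that weak fluctuations around one active state can rehearse many prescribed patterns at once. Their mechanism needs noise and works for an antisymmetric plasticity rule, but not for a symmetric nonnegative one.

Seliger, Young and Tsimring [1] proposed a minimal model of reentry. It consists of $N$ phase oscillators whose couplings relax to the cosine of the phase difference. They found that a synchronized cluster preserves a pattern of relative phases $0$ or $\pi$, which is one bit per oscillator. They also suggested that the slowness of synapses is essential for memory.

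Later work on this model and its variants treated phase locking [6,7], states with several frequency clusters [8–11], and the multistability of the continuum limit [12]. In the model of [1], a state made of stable locked clusters is labeled by a partition and one sign per oscillator. Such states therefore hold at most $N\log_2(2N)$ bits. The exponentially many locked states of the fixed honeycomb networks of [13] amount to $O(N)$ bits. In these examples the information per pair of oscillators tends to zero.

Here we show that the equations of [1], with tuned frequencies and slow enough plasticity, can sustain a positive number of bits per synapse. The information is kept in weak couplings *between* clusters that are not synchronized with each other. Large clusters act as carriers of different frequencies, and each excites a small internal vibration in every small cluster. The sign of a vibration is set by the sign of the corresponding coupling, and the Hebbian rule rebuilds the coupling from the vibration. In this way of order $N$ patterns, each of length of order $N$, are rehearsed simultaneously. Rehearsal by small fluctuations is the idea of [5]. Here the fluctuations are generated by the network, the rule is symmetric, and stability holds against perturbations of every individual coupling.

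Section II states the results and describes the network. Section III computes the linear interaction of two clusters. Section IV derives an amplitude equation for many clusters, and Section V shows that its potential wells trap the full dynamics for all time. Section VI counts the wells and bounds the capacity by the separation of time scales. Section VII contains concluding remarks.

## II. Model

The equations of [1] are

$$
\dot\phi_a=\omega_a-\frac1N\sum_{b}K_{ab}\sin(\phi_a-\phi_b),\qquad
\dot K_{ab}=\epsilon\,\big(\alpha\cos(\phi_a-\phi_b)-K_{ab}\big),\tag{1}
$$

where $\alpha,\epsilon>0$ and $K_{ab}=K_{ba}$, $a\ne b$.

Let $E$ be a set of links. We say that a sign pattern $S\in\{\pm1\}^E$ is *retained with margin* $\rho>0$ if there is a nonempty open set of initial states from which

$$S_{ab}K_{ab}(t)\ge\rho\alpha\qquad\text{for all } ab\in E,\ t\ge0 .$$

We require this to hold also when arbitrary time-dependent forces of size at most $\rho\alpha$ are added to the phase equations. This covers bounded noise and errors in the frequencies.

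**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For every $\alpha>0$ and every sufficiently large $N$, there are natural frequencies $\omega_a$, a set of links $E$, numbers $\epsilon_0,\rho>0$, and at least $2^{cN^2}$ sign patterns on $E$, each of which is retained with margin $\rho$ whenever $0<\epsilon\le\epsilon_0$.*

There are only $N(N-1)/2$ links, so the order $N^2$ is optimal. Theorem 1 gives no estimate of $\epsilon_0$ and $\rho$. The next result is quantitative. Throughout, $C$ denotes absolute constants.

**Theorem 2.** *(a) If $cN^2$ is replaced by $N^2/(100\log_2^2N)$ in Theorem 1, one can take $\epsilon_0=\alpha N^{-C}$ and $\rho=N^{-C}$.*

*(b) For any natural frequencies in an interval of length $\Delta\Omega$, any $E$, and $\rho\le1/2$, the logarithm of the number of patterns retained with margin $\rho$ is at most*

$$CN\,\frac{\alpha+\Delta\Omega+\epsilon}{\epsilon}\,\log^3\frac1\rho .$$

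Thus storing $N^{2-o(1)}$ bits with margin $N^{-C}$ requires $(\alpha+\Delta\Omega)/\epsilon\ge N^{1-o(1)}$.

Except in the proof of Theorem 2(b), we measure $K$ in units of $\alpha$ and time in units of $N/\alpha$. Then

$$
\dot\phi_a=\omega_a+\sum_bK_{ab}\sin(\phi_b-\phi_a),\qquad \dot K_{ab}=\epsilon\big(\cos(\phi_a-\phi_b)-K_{ab}\big).\tag{2}
$$

**Cells and carriers.** Divide the oscillators into clusters $X$, with frequencies $\Omega_X$ and phase offsets $\xi_a$. Put $K^0_{ab}=\cos(\xi_a-\xi_b)$ within a cluster and $K^0_{ab}=0$ between clusters. Define the natural frequencies by

$$\omega_a=\Omega_X-\sum_{b\in X}K^0_{ab}\sin(\xi_b-\xi_a),\qquad a\in X.$$

With $K$ frozen at $K^0$, each cluster can rotate rigidly. Small displacements obey $\dot u=-L_Xu$, where $L_X$ is the graph Laplacian with weights $\cos^2(\xi_a-\xi_b)$. We use two kinds of clusters.

- There are $n$ *cells*, labeled $i,j$. Cell $i$ has three oscillators $i+,i-,i0$, with offsets $0,0,\gamma_i$ and frequency near $0$. Its Laplacian has the eigenvalue $w=2+\cos^2\gamma_i$ on $(1,-1,0)$. The other eigenvalues are $0$ and $3\cos^2\gamma_i$.
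- There are $q$ *carriers*, labeled $k,l$. Carrier $k$ has an even number $M$ of oscillators, half with offset $\chi_k$ and half with offset $-\chi_k$. Its frequency is near a number $\nu>0$.

The size $M$ will be an absolute constant. The remaining $N-3n-Mq$ oscillators are ignored until the end of Section V.

**Symmetry.** Write $K=K^0+\kappa$. Equations (2) are unchanged if we add $\pi$ to all phases of a cluster and reverse its couplings to the other clusters. Let $T_i$ be this operation for cell $i$, combined with the exchange of $i+$ and $i-$.

Call $\kappa$ *even* if every $T_i$ fixes it, and *odd* if it is orthogonal to all even matrices. We decompose $\kappa=c+z+\kappa^o$, where $\kappa^o$ is odd and $c$ is the even cell–carrier part:

$$\kappa_{i\pm,b}=\pm c_{ib},\qquad\kappa_{i0,b}=0\qquad(b\text{ in a carrier}).$$

The term $z$ is the rest of the even part. Its cell–cell blocks have the form $\kappa_{i\sigma,j\sigma'}=\sigma\sigma'z_{ij}$, with $\sigma,\sigma'\in\{+1,-1,0\}$. The memory will be stored in $c$.

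## III. Two coupled clusters

Freeze $\kappa$, and let $\mathcal G\kappa$ be the first-order change in the time averages of $\cos(\phi_a-\phi_b)$. Section IV justifies the expansion. The operator $\mathcal G$ acts separately on each block of the matrix and commutes with the $T_i$.

Let $a\in X$ and $b\in Y$, with $\Delta=\Omega_Y-\Omega_X\neq0$. Put

$$e_{ab}=e^{\mathrm i(\xi_b-\xi_a)},\qquad P_a=\sum_b\kappa_{ab}e_{ab},\qquad Q_b=\sum_a\kappa_{ab}e_{ab}.$$

The forces on $a$ and $b$ are $\operatorname{Im}(P_ae^{\mathrm i\Delta t})$ and $-\operatorname{Im}(Q_be^{\mathrm i\Delta t})$. Solving for the displacements and averaging gives

$$
(\mathcal G\kappa)_{ab}=\tfrac12\operatorname{Re}\Big\{\bar e_{ab}\Big([(L_X+\mathrm i\Delta)^{-1}P]_a+[(L_Y+\mathrm i\Delta)^{-1}Q]_b\Big)\Big\},\tag{3}
$$

$$
\kappa\cdot\mathcal G\kappa=\tfrac12P^*\frac{L_X}{L_X^2+\Delta^2}P+\tfrac12Q^*\frac{L_Y}{L_Y^2+\Delta^2}Q.\tag{4}
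$$

The kernels of the Laplacians contribute terms of order $1/\Delta$ to (3), but nothing to (4).

On an even cell–carrier block, $Q=0$ and

$$(\mathcal Gc)_b=\tfrac12\operatorname{Re}\Big(\Gamma e^{-\mathrm i\xi_b}\sum_{b'}c_{b'}e^{\mathrm i\xi_{b'}}\Big),\qquad\Gamma=\frac1{w+\mathrm i\Delta}.$$

This map has rank at most two, and its nonzero eigenvalues $\sigma$ satisfy

$$
(w^2+\Delta^2)\sigma^2-\tfrac12Mw\,\sigma+\tfrac1{16}M^2\sin^22\chi=0.\tag{5}
$$

Denote the larger root by $\sigma(\Delta,\gamma,\chi)$.

We choose *reference values* as follows. Take $M$ large and $\gamma=g/\sqrt{3M/2}$ with $3\le g\le4$. Take $\chi>0$ small depending on $M$. Define $\nu$ by $\sigma(\nu,\gamma,\chi)=1$, so that $\nu^2\sim3M/2$. Lemma 4 will fix $M$, $\chi$ and $g$.

**Lemma 1.** *For parameters near the reference values, each even cell–carrier block of $\mathcal G$ has a simple "critical" eigenvalue near $1$, whose eigenvector has positive entries. On the invariant complement of the critical eigenvectors,*

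$$\kappa\cdot\mathcal G\kappa\le(1-c_0)|\kappa|^2,$$

*where $c_0>0$ does not depend on $N$.*

*Proof.* By continuity it suffices to check each block at $\chi=0$.

On an even cell–carrier block, $\mathcal G$ is then the orthogonal projection onto constant vectors.

On an odd cell–carrier block, write $\kappa=\kappa'+\kappa''$, where $\kappa'$ is constant in the carrier index and $\kappa''$ has zero sum in it. The vector $P$ is orthogonal to $(1,-1,0)$, and $|P|^2=M|\kappa'|^2$. The zero-sum part of $Q$ has squared norm at most $3|\kappa''|^2$. With $w'=3\cos^2\gamma$, the form (4) is therefore at most

$$\frac{Mw'}{2(w'^2+\nu^2)}|\kappa'|^2+\frac3{2M}|\kappa''|^2 .$$

Both coefficients are less than $1$, because $w'<w<\nu$ and $Mw=2(w^2+\nu^2)$.

For two clusters of equal size $m$ and zero offsets, $L=m$ on zero-sum vectors. The zero-sum parts of $P$ and $Q$ come from orthogonal components of $\kappa$, so (4) is at most $|\kappa|^2/2$. For small offsets it is at most $3|\kappa|^2/4$.

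Inside a cluster, the static forces and the derivative of the cosine both contain a factor $\sin(\xi_a-\xi_b)$. Hence $\mathcal G$ tends to zero with the offsets. ∎

**Tuning.** Let $\lambda>0$ be a small parameter. Unless stated otherwise, *the constant in $O(\cdot)$ is bounded by a fixed power of $N$*, and $\lambda$ is at most a sufficiently high power of $1/N$. All expansions have a fixed order, so this convention is preserved. Set

$$\delta=\lambda^{1/4},\qquad\delta'=\lambda^{11/6},\qquad\Omega_k=\nu+\delta\varpi_k,\qquad\Omega_i=\delta'\varpi_i .$$

Here $\varpi\in[0,1]^N$ satisfies $|m\cdot\varpi|\ge N^{-C}$ for all integer vectors with $0<|m|_1\le1000$. A random vector has this property with positive probability, by a union bound.

Given $\mu=O(1)$, choose $\chi_k=\chi+O(\delta)$ and $\gamma_i=\gamma+O(\delta')$ so that

$$\sigma(\Omega_k,\gamma,\chi_k)=1+\mu\lambda^2,\qquad\sigma(\nu-\Omega_i,\gamma_i,\chi)=1 .$$

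This is possible because (5) gives $\partial_\chi\sigma\ne0$ and $\partial_\gamma\sigma\neq0$. Only a mixed second difference of size $O(\delta\delta')$ remains. Hence all $nq$ critical eigenvalues equal

$$1+\mu\lambda^2+O(\lambda^{2+1/12}).\tag{6}$$

## IV. Many coupled clusters: the amplitude equation

In this section $\kappa$ is frozen and satisfies

$$c=O(\lambda),\qquad z=O(\lambda^2),\qquad\kappa^o=O(\lambda^6).\tag{7}$$

We allow arbitrary additional forces $O(\lambda^9)$ in the phase equations.

Write $\phi_a=\Phi_X+\xi_a+u_a$, where $u$ has zero sum on each cluster. Then $\dot u=-Lu+O(|u|^2+\lambda)$, and $L\ge2$ on such vectors. The *tube* $|u|<\lambda^{1/2}$ is therefore forward invariant.

### A. Averaging

We first eliminate the internal motion and the fast beat between cells and carriers. This is a standard phase reduction by parametrization; compare [14].

Let $\Psi=(\theta,\psi)$ collect one angle $\theta_k$ per carrier and one angle $\psi_i$ per cell. We seek solutions $\phi=\xi+\Psi+Y(\Psi,\kappa)$ with $\dot\Psi=\Omega+f(\Psi,\kappa)$. This requires

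$$(\Omega\cdot\nabla+L)Y+f=\mathcal N-f\cdot\nabla Y,$$

where $\mathcal N$ consists of the forces due to $\kappa$ and the nonlinear part of those due to $K^0$.

Call a mode $e^{\mathrm im\cdot\Psi}$ *slow* if $\sum_km_k=\sum_im_i=0$. We solve the equation degree by degree in $\kappa$, up to degree eight. The slow modes along $\ker L$ are put into $f$. Everything else is put into $Y$, by inverting $L+\mathrm im\cdot\Omega$. These inverses are bounded, so the coefficients of $Y$ and $f$ are smooth in the parameters, including at the reference values.

Let $h_{ab}(\Psi,\kappa)$ be the resulting Taylor polynomial of $\cos(\phi_a-\phi_b)$, of degree eight. A bar over a function of $\Psi$ denotes its mean. Let $f_0$ be $\bar f$ evaluated at $\kappa^o=0$, and define

$$\mathcal P=-(f-f_0)\cdot\nabla\,[(\Omega+f_0)\cdot\nabla]^{-1},$$

where the inverse is taken to be zero on constants.

**Lemma 2.** *Along any solution in the tube, the average of $\cos(\phi_a-\phi_b)$ over a time $T=\lambda^{-9}$ is $K^0_{ab}+\mathcal R_{ab}(\kappa)+O(\lambda^7)$, where*

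$$K^0+\mathcal R(\kappa)=\sum_{j=0}^{41}\overline{\mathcal P^jh}.\tag{8}$$

*Proof.* Use the coordinates $\phi=\xi+\Psi+Y+u'$, with $u'$ of zero sum on each cluster. By construction,

$$\dot u'=-Lu'+O(|u'|^2+\lambda|u'|+\lambda^9),\qquad\dot\Psi=\Omega+f+O(|u'|+\lambda^9).$$

Thus $u'=O(e^{-t}+\lambda^9)$, and its contribution to time averages is $O(\lambda^9)$.

A single factor $c$ cannot form a slow mode, so $f=O(\lambda^2)$. All modes that occur have $|m|_1\le1000$. Up to a power of $N$, the divisor $|m\cdot(\Omega+f_0)|$ is at least $\delta'$ for $m\neq0$, and at least $\delta$ if the mode depends on $\theta$.

For a trigonometric polynomial $F$, average the time derivative of $[(\Omega+f_0)\cdot\nabla]^{-1}F$. This gives

$$\langle F\rangle=\bar F+\langle\mathcal PF\rangle+O(\lambda^9\|F\|/\delta').$$

Each application of $\mathcal P$ gains a factor $\lambda^2/\delta'=\lambda^{1/6}$. Iterating 42 times proves the lemma. ∎

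Since $f$ has only slow modes, only the slow modes of $h$ contribute to (8). We discard the others.

By induction on the degree, each monomial of $f$ is a product of factors $\kappa_{ab}e^{\pm\mathrm i(\Psi_X-\Psi_Y)}$, with $a\in X$ and $b\in Y$. A monomial of $h_{ab}$ has one more exponential, belonging to the link $ab$. This gives three selection rules.

**(R1)** A slow monomial contains an even number of cell–carrier links. For $h_{ab}$, the link $ab$ is included in the count.

**(R2)** For even $\kappa$, the $\psi$-dependent monomials of $f$ are $O(\lambda^4)$, and those of the even part of $h$ are $O(\lambda^2)$. Indeed, the symmetries $T_i$ force every $m_i$ to be even, so $\sum_i|m_i|\ge4$. A factor $c$ supplies at most $1$ to this sum. A factor $z$ supplies at most $2$, and so does the link $ab$.

**(R3)** The product of all the $T_i$ fixes slow modes and reverses odd cell–carrier couplings. These couplings are therefore absent from the part of $f$ that is linear in $\kappa^o$. For the same reason, the odd cell–carrier components of $h$ vanish at even $\kappa$.

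**Lemma 3.** *Under (7), the odd part of $\mathcal R$ is $O(\lambda^4)$, and*

$$\kappa^o\cdot\mathcal R(\kappa)\le(1-c_0)|\kappa^o|^2+O(\lambda^{12+1/12}).\tag{9}$$

*The even part of $\mathcal R$ is*

$$\mathcal G(c+z)+\mathcal R_2(c)+\mathcal R_3(c,z)+O(\lambda^{7/2}).\tag{10}$$

*Here $\mathcal R_2$ is quadratic, with values in the $z$-space. The map $\mathcal R_3$ consists of terms cubic in $c$ and terms bilinear in $(c,z)$, with values in the $c$-space. All coefficients in (10) are $O(1/\delta)$.*

*Proof.* A term of (8) is a product of one monomial of $h$, $j$ monomials of $f-f_0$, and $j$ inverse divisors. The modes of its monomials add up to zero.

*Even part.* Terms containing $\kappa^o$ are $O(\lambda^6/\delta')$. If one monomial depends on $\psi$, so does another. By (R2), such a term is $O(\lambda^6/\delta')$ or $O(\lambda^8/\delta'^2)$. All these terms are $O(\lambda^4)$.

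In the remaining terms every inverse divisor is $O(1/\delta)$. Those with $j\ge2$ are $O(\lambda^4/\delta^2)=O(\lambda^{7/2})$. The same bound holds for the error made by dropping $f_0$ from the divisors, and for terms whose numerator is of order $\lambda^4$ or smaller. By (R1), what is left has the form (10). Its linear part is the response computed in Section III.

*Odd part.* By symmetry it vanishes at $\kappa^o=0$, so it is $O(\lambda^6/\delta')=O(\lambda^4)$. Terms with at least two factors $\kappa^o$ are $O(\lambda^{12}/\delta'^2)=O(\lambda^8)$.

The terms with one factor $\kappa^o$ and no factor $c$ or $z$ give (3), except that $\Delta$ is shifted on $\ker L$ in the cell–cell blocks. This shift does not affect (4), so Lemma 1 applies to them.

It remains to show that every other term linear in $\kappa^o$ is $O(\lambda^{1/12}|\kappa^o|)$. If $\kappa^o$ lies in the monomial of $h$, the other factors gain at least $\lambda^{1/6}$. Suppose that it lies in a monomial of $f$. Each further monomial of $f$, together with one inverse divisor, is $O(\lambda^{1/6})$. There are three cases.

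1. The monomial of $h$, or the monomial carrying $\kappa^o$, contains a factor $c$ or $z$. By (R1) and (R3), it then contains factors of total size $O(\lambda^2)$. The term is $O(|\kappa^o|\lambda^2/\delta')$.
2. Some further monomial of $f$ is $O(\lambda^4)$. The term is then $O(|\kappa^o|\lambda^4/\delta'^2)$.
3. Otherwise, the two monomials named in case 1 do not depend on $\theta$. Every further monomial is nonconstant and of order $\lambda^2$, so by (R2) it does depend on $\theta$. There must be at least two of them, and at least one inverse divisor is $O(1/\delta)$. The term is $O(|\kappa^o|\lambda^4/(\delta\delta'^2))=O(\lambda^{1/12}|\kappa^o|)$.

This proves (9). ∎

### B. The cubic terms

For a real $n\times q$ matrix $A=O(1)$, let $c(A)$ have as its $(i,k)$ block $A_{ik}$ times the critical eigenvector. We normalize that eigenvector by $|\Gamma\sum_bc_be^{\mathrm i\xi_b}|=1$. Then $A_{ik}$ is the amplitude of the vibration that carrier $k$ excites in cell $i$. Put

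$$z(A)=(1-\mathcal G)^{-1}\mathcal R_2(c(A)),\qquad G=A^TA,\qquad R_i=\sum_kA_{ik}^2 .$$

**Lemma 4.** *The numbers $M,\chi,g$ can be fixed, independently of $N$, so that the following holds. The polynomials $z(A)$ and $\mathcal R_3(c(A),z(A))$ have coefficients $O(1)$, and the critical $(i,k)$ component of the latter is*

$$-sA_{ik}^3-p\,(AG)_{ik}-p'A_{ik}G_{kk}+O(\delta),\tag{11}$$

*with absolute constants $s>0$, $p>0$ and $|p'|\le p/2$.*

*Proof. Step 1: the small divisors cancel.* The divisors in (10) enter only through

$$Z=\overline{\mathcal Pe^{\mathrm i(\theta_l-\theta_k)}},\qquad k\neq l,$$

taken to second order. Fix two carriers $k,l$, and let $\Delta=\Omega_l-\Omega_k$.

Suppose the oscillators $i\pm$ feel the complex fields $\pm H_i$, where $H_i=\sum_bc_{ib}e^{\mathrm i\phi_b}$. To first order, at the reference values, they respond with

$$e^{\mathrm i\phi_{i+}}-e^{\mathrm i\phi_{i-}}=\Gamma H_i-\bar\Gamma\bar H_ie^{2\mathrm i\psi_i}.\tag{12}$$

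The cells therefore transmit between the two carriers a complex coupling $\Gamma D_{ab}$, with $D_{ab}=\sum_ic_{ia}c_{ib}$. Consequently $Z$ and the $(k,l)$ block of $z(A)$ solve the linear system

$$
z_{ab}=\operatorname{Re}(Ze_{ab})+(\mathcal G_0z)_{ab}+I_{ab},\qquad
M\Delta\bar Z=-\mathrm i\sum_{a,b}(z_{ab}+D_{ab}\operatorname{Re}\Gamma)\,e_{ab},\tag{13}
$$

up to changes $O(\delta)$ in the sources. Here $\mathcal G_0$ is (3) with the kernels of $L$ omitted. The term $I$ comes from the internal displacements caused by $\Gamma D$. It is smooth in the parameters and vanishes at $\chi=0$.

System (13) is nonsingular at $\Delta=0$. Without sources, the second equation makes $z$ orthogonal to $\operatorname{Re}(Ze)$. The first then gives $|z|^2=z\cdot\mathcal G_0z$, so $z=0$ by Lemma 1. Since $e_{ab}$ takes the values $1$ and $e^{\pm2\mathrm i\chi}$, it follows that $Z=0$.

Hence $Z$, $z(A)$ and $\mathcal R_3$ are within $O(\delta)$ of finite limits at the reference values.

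In this limit, exchanging the two carriers preserves the sources and conjugates $Z$. So $Z$ is real. Restrict (13) to real $Z$, and keep only the real part of the vanishing sum. The same argument shows that this smaller system is nonsingular even at $\chi=0$. The limits are therefore continuous in $(g,\chi)$ down to $\chi=0$, where

$$z_{ab}=Z=-D_{ab}\operatorname{Re}\Gamma.\tag{14}$$

*Step 2: the form of the limit.* The limiting cubic map commutes with permutations and sign changes of the rows and columns of $A$. Its $(i,k)$ component has no term $A_{ik}A_{jl}^2$ with $j\ne i$ and $l\neq k$, since two disjoint cell–carrier pairs do not interact. It must therefore be

$$-sA_{ik}^3-rA_{ik}R_i-p\,(AG)_{ik}-p'A_{ik}G_{kk}.$$

The four coefficients are determined by two cells and two carriers, so they do not depend on $n$ or $q$.

*Step 3: the coefficients at $\chi=0$.* In this step $O(\cdot)$ refers to $\nu\to\infty$, and terms beyond the order needed for the cubic coefficients are omitted. Now $c_{ib}=A_{ik}/(M|\Gamma|)$, so a correlation is converted into an amplitude by the factor $M|\Gamma|=O(\nu)$. Four effects contribute additively.

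*(i) The nonlinear response of a cell.* Let the carriers rotate uniformly, so that $H=|\Gamma|^{-1}\sum_kA_{ik}e^{\mathrm i\theta_k}$ has constant modulus. Write the phases of the cell as $\psi+u$, $\psi-u$ and $\psi+\gamma+v$, and put $\beta=\arg H-\psi$. With $J=K_{i+,i-}$ and $J_0=K_{i\pm,i0}$,

$$
\begin{aligned}
\dot u&=|H|\cos u\sin\beta-J\sin2u-J_0\cos(\gamma+v)\sin u,\\
\dot\beta&=\nu+F-F_0,\qquad\dot v=F-3F_0,
\end{aligned}\tag{15}
$$

where

$$F=|H|\sin u\cos\beta,\qquad F_0=J_0\cos u\sin(\gamma+v)-\cos\gamma\sin\gamma .$$

For now take $J=1$ and $J_0=\cos\gamma$, and put $x=|\Gamma H|$. To first order, $u=x\sin\tau$ with $\tau=\beta+\arg\Gamma$, and

$$|H|\sin\beta=\nu x\cos\tau+O(x),\qquad|H|\cos\beta=-\nu x\sin\tau+O(x).$$

At second order, $F=-\frac12\nu x^2(1-\cos2\tau)+O(x^2)$. It follows from (15) that:

- $v=-\nu x^2/6+O(x^2)$;
- the mean speed of $\beta$ is $\nu(1-x^2/3)+O(x^2)$;
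- $\beta$ acquires the oscillation $\frac14x^2\sin2\tau+O(x^2/\nu)$.

Let $\tau$ now advance at the mean speed. The cubic part of the driving term in (15) is $-\nu x^3\sin^2\tau\cos\tau+O(x^3)$. Hence

$$u=x(1+x^2/3)\sin\tau-\tfrac13x^3\sin^3\tau+O(x^3/\nu),$$

so that $\langle u^2\rangle=x^2/2+x^4/12+O(x^4/\nu)$ and $\langle u^4\rangle=3x^4/8$.

Multiply the first equation of (15) by $\tan u$ and average. Up to $O(x^4/\nu)$,

$$|H|\langle\sin u\sin\beta\rangle=w\langle u^2\rangle-\tfrac12\langle u^4\rangle-\gamma\langle vu^2\rangle=\tfrac12wx^2(1+s_0x^2),$$

where

$$s_0=\frac16-\frac18+\frac g{18}=\frac1{24}+\frac g{18}.$$

The correlation that drives $c_{ib}$ is $\langle\sin u\sin(\theta_k-\psi)\rangle$. Its part proportional to $\sin(\theta_k-\arg H)$ disappears on averaging over $\theta$. Since

$$\overline{x^3\cos(\theta_k-\arg H)}=A_{ik}(2R_i-A_{ik}^2),$$

the cubic contribution is $s_0A_{ik}(2R_i-A_{ik}^2)$. The factor two between the cross and self terms is familiar from multimode lasers [15].

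*(ii) Plasticity inside a cell.* The couplings $J$ and $J_0$ follow the averages of $\cos2u$ and $\cos u\cos(\gamma+v)$. To leading order they change by $-R_i$ and $(g/6-1/4)R_i$. The stiffness $w$ thus changes by $(g/6-9/4)R_i$. The eigenvalue $Mw/[2(w^2+\nu^2)]$ has derivative $1/3+O(\nu^{-2})$ in $w$. The contribution is $(g/18-3/4)A_{ik}R_i$.

*(iii) Plasticity between cells.* By (12), $z_{ij}=\frac14(AA^T)_{ij}$. The part of the resulting field on cell $i$ that survives averaging is $\sum_{j\neq i}z_{ij}\Gamma H_j$. It contributes

$$\frac M8\operatorname{Re}(\Gamma^2)\sum_{j\ne i}(AA^T)_{ij}A_{jk}=\Big(-\frac1{12}+O(\nu^{-2})\Big)\big[(AG)_{ik}-A_{ik}R_i\big].$$

*(iv) Recoil of the carriers.* By (14), the carrier–carrier couplings and $Z$ are $O(|A|^2/\nu^4)$. The term of $\mathcal R_3$ containing $Z$ is $O(|A||Z|)$. The total second-order force on a carrier oscillator is $O(|A|^2/\nu)$. It produces terms $O(|A|^2/\nu)$ in $f$ and $O(|A|^2/\nu^2)$ in $Y$.

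These add a force $O(|A|^3/\nu)$ to the equation for $u$, at frequencies that are odd multiples of $\nu$. They therefore change $u$, and the correlations, by $O(|A|^3/\nu^2)$. The whole effect on the amplitudes is $O(|A|^3/\nu)$.

Adding the four effects, we obtain, up to $O(1/\nu)$,

$$s=\frac1{24}+\frac g{18},\qquad r=\frac7{12}-\frac g6,\qquad p=\frac1{12},\qquad p'=0 .$$

*Step 4: the choice of constants.* Fix $M$ large and then $\chi>0$ small. For all $g\in[3,4]$, Lemma 1 then holds, $s$ and $p$ are positive, and $|p'|\le p/2$. Moreover, $r>0$ at $g=3$ and $r<0$ at $g=4$. By continuity we can choose $g$ so that $r=0$. ∎

Now set $\mu=s+(p+p')n$ in (6). The linear term $\mu A$ and the cubic terms (11) then add up to $-\nabla\mathcal E(A)$, where

$$
\mathcal E(A)=\frac s4\sum_{i,k}(A_{ik}^2-1)^2+\frac p4|G-nI|^2+\frac{p'}4\sum_k(G_{kk}-n)^2 .\tag{16}
$$

The matrix norm is the Euclidean one. The first term gives each amplitude its own double well. The other two have a nonnegative sum and favor orthogonal columns.

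## V. Stability of the stored states

Let $0<\ell\le1$. An *$\ell$-well* is a connected component $\mathcal W$ of a set $\{\mathcal E<\mathcal E_0\}$, with $\mathcal E_0\le N^3$, that has two properties:

- $|A_{ik}|\ge1/2$ on $\mathcal W$ for all $i,k$;
- $|\nabla\mathcal E|\ge\ell$ at all points of $\mathcal W$ where $\mathcal E\ge\mathcal E_0-\ell$.

The signs of the $A_{ik}$ are constant on a well. Let $E$ contain one link from each oscillator $i+$ to each carrier $k$. Every well then defines a sign pattern on $E$.

**Proposition.** *There is an absolute constant $C$ such that, if $\lambda\le(\ell/N)^C$ and $0<\epsilon\le\lambda^{18}$ in the units of (2), the pattern of every $\ell$-well is retained with margin $\lambda^9/N$.*

*Proof.* Introduce coordinates $(A,y,\kappa^o)$ by

$$\kappa=\lambda c(A)+\lambda^2z(A)+y+\kappa^o,$$

where $y$ is even and lies in the invariant complement of the critical eigenvectors. Let $\mathcal O$ be the open set of states whose phases lie in the tube and which satisfy

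$$A\in\mathcal W,\qquad|y|<\lambda^{5/2},\qquad|\kappa^o|<\lambda^6 .$$

Condition (7) holds on $\mathcal O$ by Lemma 4.

Start in $\mathcal O$ and follow the true dynamics for the time $T=\lambda^{-9}$. The couplings move by $O(\epsilon T)=O(\lambda^9)$. Their motion can therefore be counted, together with the external forcing, among the additional forces allowed in Lemma 2. This gives

$$\kappa(T)-\kappa(0)=\epsilon T\,[\mathcal R(\kappa)-\kappa+O(\lambda^7)].$$

The presence of $y$ changes $\mathcal R_2$ and $\mathcal R_3$ by $O(\lambda\cdot\lambda^{5/2}/\delta)=O(\lambda^{13/4})$. By (6), (10) and (11), the increments of $A$ and $y$ are

$$\epsilon T\lambda^2[-\nabla\mathcal E(A)+O(\lambda^{1/12})]\qquad\text{and}\qquad\epsilon T[(\mathcal G-1)y+O(\lambda^3)].$$

Now use Lemma 1 and (9). Since $\epsilon T\le\lambda^9$, terms quadratic in the increments are absorbed in the errors. The increments of $\mathcal E$, $|y|^2$ and $|\kappa^o|^2$ are at most, respectively,

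$$
\begin{gathered}
\epsilon T\lambda^2\big[-|\nabla\mathcal E|^2+O(\lambda^{1/12})\big],\\
\epsilon T\big[-2c_0|y|^2+O(\lambda^{11/2})\big],\\
\epsilon T\big[-2c_0|\kappa^o|^2+O(\lambda^{12+1/12})\big].
\end{gathered}
$$

These are negative in the layers $\mathcal E\ge\mathcal E_0-\ell$, $|y|\ge\lambda^{5/2}/2$ and $|\kappa^o|\ge\lambda^6/2$, respectively. One step is too short to cross half of any layer. Hence the state is again in $\mathcal O$ at time $T$, and by induction at every multiple of $T$.

Between these times $\kappa$ moves by $O(\lambda^9)$. The couplings on $E$ therefore keep the signs of the $A_{ik}$ forever, and their size is at least a constant times $\lambda$. A force $\lambda^9$ in (2) corresponds to $\alpha\lambda^9/N$ in (1), which gives the margin.

Finally, give the unused oscillators the frequencies $\lambda^{-10},2\lambda^{-10},\dots$, and initial couplings smaller than $\lambda^{-10}$ times $\lambda^{20}$, that is, smaller than $\lambda^{10}$. On a link involving one of them, the phase difference $\varphi$ satisfies $\dot\varphi=W+O(1)$, with a constant $|W|\ge\lambda^{-10}$. Insert

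$$\cos\varphi=W^{-1}\Big[\frac{d}{dt}\sin\varphi+O(1)\Big]$$

into the equation for $K$ and integrate by parts. The coupling stays $O(\lambda^{10})$ for all time. These oscillators thus exert only forces of the size already allowed. ∎

## VI. Learning and memory

A pattern is read from the signs of the averaged correlations $\cos(\phi_a-\phi_b)$ on $E$. It can be written by driving the phases alone, as in [1], although the drive is no longer monochromatic.

To see this, take a solution $(\phi^*,K^*)$ that starts in $\mathcal O$. Apply the forces $K_0\sin(\phi^*_a-\phi_a)$ to a network whose initial state satisfies $|\phi_a-\phi_a^*|<\pi/2$ and $|K_{ab}|\le1$. For large $K_0$ the phases are entrained, and $K-K^*=O(K_0^{-1}+e^{-\epsilon t})$. At multiples of $T$, the reference solution stays a positive distance from the boundary of $\mathcal O$. For large $K_0$ and $t$ the driven network is therefore in $\mathcal O$, and the drive can be removed.

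It remains to count the wells.

### A. A positive number of bits per synapse

**Lemma 5.** *There is an absolute constant $c_1>0$ such that, for large $n$ and $1\le q\le c_1n$, at least $2^{nq/2}$ sign matrices are patterns of $\ell$-wells, for some $\ell>0$.*

*Proof.* Divide $\mathcal E$ by $s$, so that $s=1$. We use a penalized minimization in the spirit of Ekeland's principle [16].

*Step 1: many sign matrices lie near points of low energy.* Build $S\in\{\pm1\}^{n\times q}$ column by column. Let $\Pi$ be the orthogonal projection onto the span of the earlier columns, and put $d=\Pi S_k$. For a uniformly random column $S_k$,

$$\mathbb E\sum_i(d_i^2+d_i^4)\le\sum_i(\Pi_{ii}+3\Pi_{ii}^2)\le4q .$$

At least half of all columns thus have $\sum_i(d_i^2+d_i^4)\le8q$. Keeping only these, we obtain at least $2^{(n-1)q}$ matrices $S$.

For each of them, rescale the vectors $S_k-d$ to length $\sqrt n$, and let $A^0$ have these columns. The scaling factors differ from $1$ by at most $Cq/n$. Therefore

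$$(A^0)^TA^0=nI,\qquad|A^0-S|^2\le Cq^2,\qquad\mathcal E(A^0)\le Cq^2 .$$

*Step 2: the penalty.* Fix a smooth function $\vartheta:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,-1/4]$ and to $0$ on $[1/4,\infty)$. For a small constant $\eta>0$, let $A$ be any global minimizer of

$$\mathcal F(A)=\mathcal E(A)+\eta\sum_{i,k}\vartheta(S_{ik}A_{ik}).$$

By Step 1, $\mathcal F(A)\le Cq^2$. Here and below $C$ does not depend on $\eta$. Put

$$U_{ik}(x)=\tfrac14(x^2-1)^2+\eta\vartheta(S_{ik}x),\qquad\Lambda=p(G-nI)+p'\operatorname{diag}(G-nI).$$

Then $xU'\ge x^4-x^2-C\eta$ and $U''\le3x^2-1+C\eta\le3x^2$. The first and second variations give

$$U'_{ik}(A_{ik})+(A\Lambda)_{ik}=0,\tag{17}$$

$$\sum_{j,l}U''_{jl}(A_{jl})V_{jl}^2+\operatorname{tr}(V\Lambda V^T)+p\,|A^TV+V^TA|^2\ge0\qquad\text{for all }V.\tag{18}$$

*Step 3: bounds on columns and rows.* Multiply (17) by $A_{ik}$ and sum over $i$:

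$$\sum_iA_{ik}^4-G_{kk}+G_{kk}\Lambda_{kk}+p\sum_{l\neq k}G_{kl}^2\le C\eta n.\tag{19}$$

If $G_{kk}\ge n$, then $\sum_iA_{ik}^4\ge G_{kk}$, and (19) gives $\Lambda_{kk}\le C\eta$. If $G_{kk}<n$, then $\Lambda_{kk}<0$. In both cases $\Lambda_{kk}\le C\eta$ and $G_{kk}\le2n$.

Let $u\in\mathbb R^q$ be a unit vector. At least $n/2>q$ rows $j$ satisfy $\sum_lA_{jl}^2u_l^2\le4$. So there is a unit vector $v$, supported on these rows, with $A^Tv=0$. Taking $V=vu^T$ in (18) gives $u^T\Lambda u\ge-12$.

In particular $|G_{kk}-n|\le C$, and (19) yields

$$\sum_iA_{ik}^4+\sum_{l\ne k}G_{kl}^2\le Cn.\tag{20}$$

Next multiply (17) by $A_{ik}$ and sum over $k$. Since $\Lambda\ge-12$, we get $R_i^2/q\le13R_i+C\eta q$. Since $xU'\ge-1$, the same identity bounds $(A\Lambda A^T)_{ii}$ from above. Thus

$$R_i\le14q,\qquad(A\Lambda A^T)_{ii}\le q.\tag{21}$$

*Step 4: no entry is small.* Suppose that $|A_{ik}|\le1/2$. In (18) take

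$$V_{jl}=\delta_{ji}\delta_{lk}-\frac{A_{jk}A_{il}}{G_{kk}} .$$

We estimate the terms of (18) in turn.

The $(i,k)$ term of the first sum is at most $-1/4+C\eta+C/n$. By the Cauchy–Schwarz inequality, (20) and (21), the other terms add up to at most

$$3G_{kk}^{-2}\sum_lA_{il}^2\sum_jA_{jl}^2A_{jk}^2\le Cq/n .$$

By (17) and (21),

$$\operatorname{tr}(V\Lambda V^T)=\Lambda_{kk}+\frac{2A_{ik}U'_{ik}(A_{ik})+(A\Lambda A^T)_{ii}}{G_{kk}}\le C\eta+Cq/n .$$

Finally, $(A^TV)_{ml}=A_{im}\delta_{lk}-G_{mk}A_{il}/G_{kk}$. The first term and the $m=k$ part of the second form an antisymmetric matrix. The rest has squared norm at most $Cq/n$, by (20) and (21).

The left side of (18) is thus at most $-1/4+C\eta+Cq/n$. This is negative when $\eta$ and $c_1$ are small, a contradiction. Hence every global minimizer has $|A_{ik}|>1/2$ for all $i,k$.

*Step 5: counting.* By compactness, the same inequalities hold on the closed sublevel sets of $\mathcal F$ slightly above the minimum. Near those sets $\mathcal F-\mathcal E$ is locally constant. Take a component of such an open sublevel set that contains a minimizer. By Sard's theorem, we may choose its level to be a regular value of $\mathcal E$. The component is then an $\ell$-well for all small $\ell$.

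Each entry at which the pattern of this well differs from $S$ adds $\eta$ to $\mathcal F$. There are therefore at most $Cq^2/\eta\le(Cc_1/\eta)\,nq$ such entries. Fix $\eta$, and take $c_1$ so small that a Hamming ball of this radius has at most $2^{nq/4}$ points. The number of distinct patterns is then at least $2^{(n-1)q-nq/4}\ge2^{nq/2}$. There are finitely many matrices $S$, so one $\ell$ serves for all of them. ∎

*Proof of Theorem 1.* We may assume that $c_1\le1/M$. Take $n=\lfloor N/4\rfloor$ and $q=\lfloor c_1n\rfloor$, so that $3n+Mq\le N$. Apply Lemma 5 and the Proposition. The frequencies chosen in Section III depend only on $N$ and $\lambda$, and not on the well. ∎

### B. The separation of time scales

*Proof of Theorem 2(a).* Let $S$ be a sign matrix with orthogonal columns. Then $\mathcal E(S)=0$, and the Hessian of $\mathcal E$ at $S$ is at least $2s$. The third derivatives nearby are bounded by a power of $N$. So $S$ lies in an $\ell$-well with $\ell=N^{-C}$, and the Proposition applies with $\lambda$ a fixed power of $1/N$.

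Let $H(n,q)$ be the number of these partial Hadamard matrices. The asymptotic formulas of [17] concern much smaller $q$, but a crude bound from Sylvester's doubling is enough here. If $U,V,U',V'$ are such matrices and $U^TV=U'^TV'$, then

$$\begin{pmatrix}U&V\\U'&-V'\end{pmatrix}$$

has orthogonal columns. The product $U^TV$ takes at most $(n+1)^{q^2}$ values. By the Cauchy–Schwarz inequality,

$$H(2n,2q)\ge H(n,q)^4(n+1)^{-q^2}.$$

One doubling therefore lowers the rate $\log_2H(n,q)/(nq)$ by at most $q\log_2(n+1)/(4n)$.

Start with $q=1$ and $n=n_0=\lceil\log_2^2N\rceil$, where the rate is $1$. Double as long as $3n+Mq\le N$. There are at most $\log_2N$ steps, so the final rate is at least $3/4$. For large $N$ the final $n$ exceeds $N/8$. Hence

$$\log_2H(n,q)\ge\frac{3N^2}{256\,n_0}\ge\frac{N^2}{100\log_2^2N}.\qquad∎$$

*Proof of Theorem 2(b).* Return to (1) without forcing, and put $B=\alpha+\Delta\Omega+\epsilon$. Use a rotating frame in which $|\omega_a|\le\Delta\Omega$. At late times $|K_{ab}|\le2\alpha$.

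By Cauchy's existence theorem, the solution extends analytically to a disc of radius $1/(CB)$ around any late time $t_0$, with $|\phi_a(t)-\phi_a(t_0)|\le1$ on that disc. On the disc of half the radius, $\phi_a$ modulo $2\pi$ is determined to within $\rho/8$ by $C\log(1/\rho)$ Taylor coefficients. Each of them needs $C\log(1/\rho)$ bits.

The history of all phases over a window of length $\epsilon^{-1}\log(4/\rho)$ is thus described, to this accuracy, by $CN(B/\epsilon)\log^3(1/\rho)$ bits.

Suppose that two solutions have the same description. By the linear equation for $K$, their couplings at the end of the window differ by at most

$$4\alpha\cdot\frac\rho4+\frac{\alpha\rho}2<2\rho\alpha .$$

They cannot carry different patterns with margin $\rho$. ∎

## VII. Conclusion

The Hebbian Kuramoto model of [1] has no bistable synapses and no mechanism that protects a coupling from decay. Nevertheless, with tuned natural frequencies and sufficiently slow plasticity, its own activity can maintain a fixed positive number of bits per synapse indefinitely. The earlier values of order $N$ and $N\log N$ reflect the restriction to cluster states and are not a limit of reentry itself.

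The results also give a quantitative form to the suggestion in [1] about time scales. At polynomial margin, a polynomial separation between neuronal and synaptic rates is both sufficient and necessary for a capacity of $N^{2-o(1)}$ bits.

The construction works close to a highly degenerate bifurcation. The stored couplings and the trapping regions are small, and we have not estimated the constant in Theorem 1. Whether a comparable capacity is possible with random natural frequencies, or with a margin independent of $N$, remains open.
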